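\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{problem}[definition]{Problem}
\newtheorem{lemma}[definition]{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\dv}{div}
\newenvironment{pf}[1][Proof]{\noindent{#1.}\quad}{\hfill$\square$\medskip}

\begin{document}

\title{A Sharp Memory Threshold for the Mean-Field Limit with Elephant Memory on the Torus in Infinite Time Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We ask when a mean-field equation with elephant memory describes a large finite population for all time. We consider diffusions on the torus with additive Brownian noise. The drift is smooth and depends on the law only through an average of its past values, weighted by a nonincreasing $C^1$ kernel $k$. With $K(t)=\int_0^tk$, we prove that the condition
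\[
\lim_{\gamma\downarrow0}\ \limsup_{t\to\infty}\frac{K(\gamma\log t)}{K(t)}=0
\]
is equivalent to each of the following statements.
\begin{itemize}
\item Propagation of chaos holds uniformly in time along every linearly stable solution of every such equation. Several stable equilibria may coexist.
\item For every such equation with bounded drift controls, a continuous reward, a convex control cost and an initial density, the $N$-particle optimal values approach the mean-field values uniformly in the discount rate, up to an arbitrarily small change of the bound on the controls.
\end{itemize}
For gradient systems we show that linear stability holds for an open dense set of time-dependent external potentials having a limit at infinity. This is proved for every smooth symmetric interaction if $k$ is constant, and for every attractive one if $k$ satisfies the condition above.
\end{abstract}

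\paragraph{MSC(2020):} 60K35, 60H10, 93E20, 49N80, 45M10.

\paragraph{Keywords:} Mean-field stochastic differential equation; memory; propagation of chaos; metastability; infinite horizon control.

\section{Introduction}

Agram and \O ksendal \cite{AO} introduced mean-field stochastic differential equations with \emph{elephant memory}, whose coefficients may depend on the whole history of the law, and studied their control on $[0,\infty)$. Such an equation is meant to describe a large but finite population. On a bounded time interval this is justified by Gronwall's inequality. On an infinite horizon it may be false. In this paper we determine how much memory makes it true for the equation
\begin{equation}\label{mf}
\left\{
\begin{array}{l}
dX(t)=b(t,X(t),\bar M(t))dt+\sqrt2\,dB(t);\quad t\ge0,\\[3pt]
M(t)=\mathcal L(X(t)),\qquad \bar M(t)=\frac1{K(t)}\int_0^tk(t-s)M(s)ds,
\end{array}\right.
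\end{equation}
on the torus $\T=(\R/2\pi\mathbb Z)^d$. Here $k$ is nonincreasing and $K(t)=\int_0^tk(r)dr$. The corresponding population of size $N$ is
\begin{equation}\label{part}
dX^i(t)=b(t,X^i(t),\bar\mu(t))dt+\sqrt2\,dB^i(t),\qquad \mu(t)=\tfrac1N{\textstyle\sum_{i=1}^N}\delta_{X^i(t)},
\end{equation}
where $\bar\mu$ is the same average of $\mu$, and the $X^i(0)$ are independent with law $M(0)$.

Without memory, propagation of chaos is known to be uniform in time under convexity, smallness or global stability assumptions. See Malrieu \cite{Mal}, Delarue and Tse \cite{DT}, Lacker and Le Flem \cite{LL} and Chen \textit{et al} \cite{CRW}. Some global assumption is unavoidable: the memoryless particle system is ergodic, so it cannot follow two different equilibria forever. It tunnels between them; see Dawson and G\"artner \cite{DG} and, recently, Banerjee \cite{Ban}. For systems with memory, Le Meur \cite{LeM} proves uniform propagation of chaos under a contraction condition and a loss of memory condition.

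For $N=1$ and constant $k$, equation \eqref{part} is a self-interacting diffusion in the sense of Bena\"im \textit{et al} \cite{BLR}, \cite{BR}. Such a process can converge to each of several equilibria with positive probability, like a stochastic approximation algorithm (Borkar \cite{Bor}). This lock-in effect is the starting point of our work. Du \textit{et al} \cite{DJL} use self-interaction to approximate invariant laws of McKean--Vlasov equations.

We say that $k$ has \emph{long memory} if
\begin{equation}\label{LM}
\lim_{\gamma\downarrow0}\ \limsup_{t\to\infty}\frac{K(\gamma\log t)}{K(t)}=0.\tag{LM}
\end{equation}
This holds for $k(r)=(1+r)^{-a}$ with $0\le a\le1$, and even when $K$ grows like an iterated logarithm. It fails for every integrable kernel, such as the exponential weight in the consumption example of \cite{AO}. It also fails for the non-integrable kernels with $K(e^{r^2})\le2K(r)$ along a sequence $r\to\infty$. Heuristically, the longest collective fluctuation before time $t$ lasts about $(\log t)/N$, and \eqref{LM} says that so short a period carries little weight.

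In Section 3 we show that, under \eqref{LM}, linear stability of the single trajectory $M$ implies uniform propagation of chaos, with error $N^{-1/2}$ for $\mu(t)$ and $N^{-1}$ for the law of one particle. No global stability is assumed. In Section 4 we show that linear stability is generic, with respect to a time-dependent external potential, in gradient systems with an interaction of any strength. There we assume that $k$ is constant, or that the interaction is attractive and \eqref{LM} holds.

In Section 5 we add bounded controls to the drift. The finite horizon limit theory for controlled systems without memory is due to Lacker \cite{Lac}. Under \eqref{LM}, and without any stability assumption, we compare the $N$-particle and mean-field values uniformly in the discount rate, allowing a small change of the control bound. In Section 6 we show by an example that the results of Sections 3 and 5 both fail for every kernel which violates \eqref{LM}.

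The condition is thus sharp for the class of equations \eqref{mf}; a particular equation may of course behave well without it. We do not treat jumps, memory of the individual path, or dependence on the current law, all of which are allowed in \cite{AO}. The last of these can cause tunnelling by itself.

\section{Framework}

Let $B^1,\dots,B^N$ be independent $d$-dimensional Brownian motions, independent of the initial values, and let $\mathbb F=\{\cF_t\}$ be the augmented filtration generated by all of these. The constants $C,c>0$ may change from line to line and never depend on $N$ or on time. Throughout, $k\in C^1([0,\infty))$ is nonnegative and nonincreasing, with $k(0)>0$.

\subsection{Sobolev spaces of measures}

We use a periodic version of the Hilbert spaces of \cite{AO}. Lebesgue measure on $\T$ is normalized to have mass one.
\begin{itemize}
\item $\cM^j$ is the space of distributions $\nu$ on $\T$ with
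$\|\nu\|_j^2:=\sum_{y\in\mathbb Z^d}|\hat\nu(y)|^2(1+|y|^2)^{-j}<\infty$, and $\cM^j_\circ$ is the subspace of elements of mass zero.
\item We fix an integer $n>d/2+2$ and write $\|\cdot\|=\|\cdot\|_n$. The set $\cP$ of probability measures is compact in $\cM^n$.
\item $\|\cdot\|_\TV$ is the total variation norm, equal to the $L^1$ norm on densities.
\end{itemize}
For measures $\nu,\zeta$ and vector fields $\beta$ we have
\begin{equation}\label{elem}
\|\nu\|\le C\|\nu\|_\TV,\quad \|\dv\zeta\|_{n-1}\le C\|\zeta\|_\TV,\quad
\|\dv(\beta\nu)\|_{j+1}\le C\|\beta\|_{C^n}\|\nu\|_j,
\end{equation}
the last estimate being valid for all $\nu\in\cM^j$, $0\le j\le n$.

\medskip\noindent\emph{Assumption A.} The map $(t,m)\mapsto b(t,m):=b(t,\cdot,m)$ from $[0,\infty)\times\cM^n$ to $C^n(\T;\R^d)$ is Borel, and Fr\'echet differentiable in $m$. On $\cP$, the maps $b$ and $Db$ are bounded and $Db$ is Lipschitz, uniformly in $t$.

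\medskip This assumption is always in force. Since $\|\delta_x-\delta_{x'}\|\le C|x-x'|$, Picard iteration gives unique solutions of \eqref{mf} and \eqref{part}.

Put $w_t(s)=k(t-s)\mathbf 1_{[0,t]}(s)/K(t)$. For any path $\varphi$ we write $\bar\varphi(t)=\int_0^t w_t(s)\varphi(s)ds$ and $\bar\varphi(0)=\varphi(0)$. For $0<s\le t$ we have
\begin{equation}\label{w}
w_t\le w_s\ \text{ on }[0,s],\qquad \|w_t-w_s\|_{L^1}=\frac{2K(t-s)}{K(t)}\le\frac{2k(0)(t-s)}{K(t)}.
\end{equation}
Condition \eqref{LM} implies $K(t)\to\infty$. In that case, if a bounded path $\varphi$ has a limit at infinity, then $\bar\varphi$ has the same limit.

\subsection{Linear Fokker--Planck equations}

For a bounded Borel field $v(t,x)$ put $L_t\nu=\Delta\nu-\dv(v(t)\nu)$, and let $P_{s,t}$ be the solution operator of $\partial_t\nu=L_t\nu$. On $\cP$ it gives the laws of the solution of $dX=v(t,X)dt+\sqrt2\,dB$, which is strong and unique \cite{Ver}.

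\begin{lemma}\label{FP}
Write $g(r)=(1+r^{-1/2})e^{-\lambda r}$. There is $\lambda>0$, depending only on $d$ and a bound for $|v|$, such that the following hold.
\begin{description}
\item[(i)] For $m\in\cP$ and $t\ge s+1$, the density of $P_{s,t}m$ lies in $[1/C,C]$. For $\nu$ of mass zero and any vector measure $\zeta$,
\[
\|P_{s,t}\nu\|_\TV\le Ce^{-\lambda(t-s)}\|\nu\|_\TV,\qquad \|P_{s,t}\dv\zeta\|_\TV\le Cg(t-s)\|\zeta\|_\TV .
\]
Here $C$ depends only on $d$ and the bound for $|v|$.
\item[(ii)] If $\sup_t\|v(t)\|_{C^n}<\infty$, then for $\nu$ of mass zero,
\[
\|P_{s,t}\nu\|\le Ce^{-\lambda(t-s)}\|\nu\|,\qquad \|P_{s,t}\nu\|\le Cg(t-s)\|\nu\|_{n+1}.
\]
\end{description}
\end{lemma}

\begin{pf}
The density bounds follow from Aronson's two-sided Gaussian estimates \cite{Ar}, and they give the decay in total variation by Doeblin's argument. For $t-s\le1$ the other estimates, as well as uniqueness, follow from
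\[
\nu(t)=e^{(t-s)\Delta}\nu(s)-{\textstyle\int_s^t}e^{(t-r)\Delta}\dv(v(r)\nu(r))dr
\]
and the singular Gronwall inequality, since $e^{r\Delta}$ gains one derivative at the price $Cr^{-1/2}$. In case (ii) the same argument gains a derivative from $\cM^{j+1}$ to $\cM^j$ for each $0\le j\le n$. Hence $P_{s,s+1}$ maps $\cM^{n+1}$ boundedly into $L^2$. For $t-s\ge1$ we then use the decay in total variation on $[s+1,t]$.
\end{pf}

If $Y$ is a continuous path of mass zero, the solution of $d\xi=L_t\xi\,dt+dY$ is
\begin{equation}\label{conv}
\begin{split}
\xi(t)&=P_{0,t}\xi(0)+{\textstyle\sum_{0\le j<\lfloor t\rfloor}}P_{j+1,t}\,\xi_j(j+1)+\xi_{\lfloor t\rfloor}(t),\\
\xi_j(t)&:=Y(t)-Y(j)+{\textstyle\int_j^t}P_{s,t}L_s(Y(s)-Y(j))ds .
\end{split}
\end{equation}
We use this pathwise formula with $Y$ in $C^2(\T)$ in case (i), and with $Y$ in $\cM^{n-1}$ in case (ii).

\subsection{Fluctuations and their trace in the memory}

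Suppose that $dX^i=\beta^i(t)dt+\sqrt2\,dB^i$ with bounded progressive drifts. By the It\^o formula,
\begin{equation}\label{ito}
d\mu=\Big\{\Delta\mu-\dv\Big(\tfrac1N{\textstyle\sum_i}\beta^i\delta_{X^i}\Big)\Big\}dt+dZ,\qquad
dZ=-\tfrac{\sqrt2}N{\textstyle\sum_i}\nabla\delta_{X^i}\cdot dB^i .
\end{equation}
By \eqref{elem}, $Z$ is a continuous martingale in $\cM^{n-1}_\circ$ with $d\langle Z\rangle\le CN^{-1}dt$. Define
\begin{equation}\label{theta}
\Theta_{-1}=\|\mu(0)-M(0)\|_{n-1},\qquad \Theta_j=\sup_{j\le t\le j+1}\|Z(t)-Z(j)\|_{n-1};\quad j\ge0.
\end{equation}
Recall that the maximum of the norm of a Hilbert space valued martingale started at $0$ exceeds $x$ with probability at most $Ce^{-cx^2/\sigma^2}$ in two cases: if it is continuous with quadratic variation at most $\sigma^2$ \cite{KS}, or if its increments are bounded by constants whose squares sum to $\sigma^2$ \cite{Pin}. Hence, for some $c_0>0$ not depending on the drifts,
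\begin{equation}\label{subg}
\E[\exp(c_0N\Theta_j^2)\,|\,\Theta_{-1},\dots,\Theta_{j-1}]\le2;\quad j\ge-1.
\end{equation}
The next lemma shows how \eqref{LM} keeps these fluctuations out of the memory.

\begin{lemma}\label{key}
Let $\Theta_j\ge0$ be any random variables satisfying \eqref{subg}, let $\lambda>0$, and put $\Xi_i=\sum_{j=-1}^ie^{-\lambda(i-j)}\Theta_j$. Then $\E[\Xi_i^2]\le C/N$.

Assume \eqref{LM} and let $\varepsilon,t_0>0$. Then there is an event $\Omega_0$ with $\PP(\Omega_0^c)\le Ce^{-cN}$ on which $\Xi_0\le\varepsilon$ and
\[
\sup_{t\ge t_0}\bar\varphi(t)\le\varepsilon\quad\text{for every Borel $\varphi:[0,\infty)\to[0,1]$ with }{\textstyle\int_i^{i+1}}\varphi\le\Xi_i\text{ for all }i\ge0.
\]
The constants depend only on $\varepsilon,t_0,\lambda,c_0,k$. In particular, taking $t_0=1$, the path $\varphi(t)=\Xi_{\lfloor t\rfloor}\wedge1$ satisfies $\sup_{t\ge0}\bar\varphi(t)\le\varepsilon$ on $\Omega_0$.
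\end{lemma}

\begin{pf}
Let $\sigma=\sum_{l\ge0}e^{-\lambda l}$ and let $I$ be a finite interval of nonnegative integers. By the Cauchy--Schwarz inequality,
\[
\sum_{i\in I}\Xi_i^2\le\sigma^2\sum_ja_j\Theta_j^2,\qquad a_j:=\sigma^{-1}\sum_{i\in I,\,i\ge j}e^{-\lambda(i-j)} .
\]
Since $0\le a_j\le1$ and $\sum_ja_j\le|I|$, successive conditioning and Jensen's inequality give
$\E[\exp(c_0N\sigma^{-2}\sum_{i\in I}\Xi_i^2)]\le2^{|I|}$. This proves the first claim. It also shows that for each $\varepsilon'>0$ there is $c'>0$ such that, for large $N$ and all $I$,
\begin{equation}\label{win}
\PP\big({\textstyle\sum_{i\in I}}\Xi_i>\varepsilon'|I|\big)\le e^{-c'N|I|}.
\end{equation}

By \eqref{LM} there are $\gamma>0$ and an integer $T\ge2$ such that $1\le\gamma\log t\le t$ and $K(\gamma\log t)\le\varepsilon K(t)/4$ for $t\ge T$. Put
\[
\varepsilon'=\min\Big\{\frac\varepsilon4,\ \frac{\varepsilon K(t_0)}{k(0)(T+1)}\Big\}.
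\]
Let $\Omega_0$ be the event that $\sum_{I}\Xi_i\le\varepsilon'|I|$ for every $I=\{i\}$ with $i\le T$, and for every $I$ with right endpoint $i\ge T$ and $|I|\ge\gamma\log i$. For large $N$, \eqref{win} gives
\[
\PP(\Omega_0^c)\le(T+1)e^{-c'N}+2{\textstyle\sum_{i\ge2}}\,i^{-c'\gamma N}\le Ce^{-cN}.
\]
The remaining $N$ are covered by enlarging $C$.

We now work on $\Omega_0$. For $t_0\le t\le T$ we have $\bar\varphi(t)\le k(0)(T+1)\varepsilon'/K(t_0)\le\varepsilon$. Let $t\ge T$, $\ell=\gamma\log t$ and $\psi(r)=\int_{t-r}^t\varphi$. If $\ell\le r\le t$, the interval $I=\{\lfloor t-r\rfloor,\dots,\lfloor t\rfloor\}$ has $r\le|I|\le3r$, so $\psi(r)\le3\varepsilon r/4$. Hence $\psi(r)\le3\varepsilon r/4+r\wedge\ell$ on $[0,t]$. Since $k$ is nonnegative and nonincreasing, integration by parts gives
\[
K(t)\bar\varphi(t)={\textstyle\int_0^t}k(r)d\psi(r)\le\tfrac34\varepsilon K(t)+K(\ell)\le\varepsilon K(t).
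\]
\end{pf}

\section{Propagation of chaos in infinite horizon}

Let $M$ be the law process of \eqref{mf}. In this section $L_t$ and $P_{s,t}$ correspond to $v(t)=b(t,\bar M(t))$, and
\[
G_ty:=-\dv\big(Db(t,\bar M(t))[y]\,M(t)\big),\qquad (\cI h)(t):={\textstyle\int_0^t}P_{s,t}h(s)ds .
\]

\begin{definition}
We say that $M$ is \emph{linearly stable} if there is a constant $C$ such that, for every bounded Borel $h:[0,\infty)\to\cM_\circ^{n+1}$, the solution of the linearized equation
\begin{equation}\label{lin}
\partial_tz=L_tz+G_t\bar z+h,\qquad z(0)=0,
\end{equation}
satisfies $\sup_t\|z(t)\|\le C\sup_t\|h(t)\|_{n+1}$.
\end{definition}

This is a property of one trajectory. It does not require $M(t)$ to converge.

\begin{theorem}[Uniform propagation of chaos]\label{poc}
Assume \eqref{LM} and let $M$ be linearly stable. Then for all $N$,
\begin{equation}\label{rates}
\sup_{t\ge0}\E\big[\|\mu(t)-M(t)\|^2\big]\le\frac CN,\qquad
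\sup_{t\ge0}\|\mathcal L(X^1(t))-M(t)\|\le\frac CN .
\end{equation}
The relative entropy of $\mathcal L(X^1(t),\dots,X^N(t))$ with respect to $M(t)^{\otimes N}$ is bounded uniformly in $N$ and $t$. Moreover, for each $\varepsilon>0$ there are $C_\varepsilon,c_\varepsilon>0$ with
\begin{equation}\label{lock}
\PP\Big(\sup_{t\ge0}\|\bar\mu(t)-\bar M(t)\|>\varepsilon\Big)\le C_\varepsilon e^{-c_\varepsilon N}.
\end{equation}
\end{theorem}

For a continuous path $f$ in $\cM^n_\circ$, let $Sf$ be the solution $z$ of $z=\cI G\bar z+f$. Then $Sf-f$ solves \eqref{lin} with $h=G\bar f$. If $M$ is linearly stable, causality gives
\begin{equation}\label{S}
\sup_{t\le T}\|Sf(t)-f(t)\|\le C\sup_{t\le T}\|\bar f(t)\|\quad\text{for all }T.
\end{equation}
In particular the norm of $S$ on $C([0,T];\cM_\circ^n)$ is at most a constant $C_S$ independent of $T$. We need the same bound in mean square. The argument is the truncation proof of Grothendieck's inequality; see e.g. \cite[Section 3.5]{Vs}.

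\begin{lemma}\label{gro}
Let $M$ be linearly stable. For every bounded continuous process $f$ in $\cM_\circ^n$ and every $T$,
\[
\sup_{t\le T}\|Sf(t)\|_{L^2(\PP)}\le2C_S\sup_{t\le T}\|f(t)\|_{L^2(\PP)} .
\]
\end{lemma}

\begin{pf}
Let $\Gamma$ be the best constant in this inequality, over all probability spaces. It is finite by the inequalities of Minkowski and Gronwall. Suppose that $\sup_{t\le T}\E\|f(t)\|^2\le1$. Put $Y=l^{-1/2}\sum_{i\le l}\epsilon_if_i$, where the $f_i$ are independent copies of $f$ and the $\epsilon_i$ are independent symmetric signs. Then $\E\|SY(t)\|^2=\E\|Sf(t)\|^2$, and $\E\|Y(t)\|^4\le3+l^{-1}\sup\|f\|^4\le4$ for large $l$.

Let $Y'=Y/\max(1,\|Y\|)$. Then $\|SY'\|\le C_S$. Also $\|Y-Y'\|=(\|Y\|-1)^+\le\|Y\|^2/4$, which has $L^2$ norm at most $1/2$ at each time. Therefore $\Gamma\le C_S+\Gamma/2$.
\end{pf}

\begin{pf}[Proof of Theorem \ref{poc}]
\textbf{The error equation.} Put $z=\mu-M$. By \eqref{ito},
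\begin{equation}\label{err}
dz=\{L_tz+G_t\bar z+Q\}dt+dZ,
\end{equation}
where
\[
Q=-\dv\big(\{b(t,\bar\mu)-b(t,\bar M)\}z\big)-\dv\big(\{b(t,\bar\mu)-b(t,\bar M)-Db(t,\bar M)[\bar z]\}M\big).
\]
By Assumption A and \eqref{elem},
\begin{equation}\label{Q}
\|Q\|_{n+1}\le C\|\bar z\|(\|z\|+\|\bar z\|).
\end{equation}
Let $\xi$ be given by \eqref{conv} with $Y=Z$ and $\xi(0)=z(0)$. Then $\E[\xi(t)]=0$ and
\begin{equation}\label{zS}
z=S(\xi+\cI Q).
\end{equation}
Lemma \ref{FP}(ii) gives $\|\xi(t)\|\le C\Xi_{\lfloor t\rfloor}$, where $\Xi$ is built from \eqref{theta}. Moreover $\xi=z-\cI(G\bar z+Q)$ is bounded by a deterministic constant, because $z$ is. Hence
\begin{equation}\label{xi}
\|\xi(t)\|\le C(\Xi_{\lfloor t\rfloor}\wedge1).
\end{equation}

\noindent\textbf{The memory stays close.} Define $[f]_T=\sup_{t\le T}\overline{\|f\|}(t)$. By \eqref{S}, $[Sf]_T\le C[f]_T$. Since convolutions commute, every $\varphi\ge0$ satisfies
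\[
\overline{g*\varphi}(t)=\int_0^tg(r)\frac{K(t-r)}{K(t)}\bar\varphi(t-r)dr\le C\sup_{s\le t}\bar\varphi(s).
\]
Together with \eqref{Q} and Lemma \ref{FP}(ii), this gives $[\cI Q]_T\le C[z]_T^2$. Let $\Omega_0$ be the event of Lemma \ref{key} with $t_0=1$. On $\Omega_0$, \eqref{zS} and \eqref{xi} yield
\[
[z]_0\le C_1\varepsilon,\qquad [z]_T\le C_1\varepsilon+C_1[z]_T^2,
\]
with $C_1$ independent of $\varepsilon$ and $T$. The map $T\mapsto[z]_T$ is continuous. If $4C_1^2\varepsilon<1$, it can never take the value $2C_1\varepsilon$. Hence $\sup_t\|\bar z(t)\|\le2C_1\varepsilon$ on $\Omega_0$, which proves \eqref{lock}.

\medskip\noindent\textbf{The rates.} Put $x_T=\sup_{t\le T}\|\mathbf 1_{\Omega_0}z(t)\|_{L^2(\PP)}$. On $\Omega_0$ we have $\|Q\|_{n+1}\le C\varepsilon(\|z\|+\|\bar z\|)$. Multiply \eqref{zS} by $\mathbf 1_{\Omega_0}$ and apply Lemma \ref{gro} and Minkowski's inequality. We obtain $x_T\le CN^{-1/2}+C\varepsilon x_T$. Fix $\varepsilon$ so small that $C\varepsilon\le1/2$. Since $z$ is bounded and $\PP(\Omega_0^c)\le Ce^{-cN}$, the first estimate in \eqref{rates} follows.

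Next, $\E[z(t)]=\mathcal L(X^1(t))-M(t)$ solves \eqref{lin} with $h=\E[Q]$. By \eqref{Q} and the first estimate, $\|h\|_{n+1}\le C/N$. This gives the second estimate.

\medskip\noindent\textbf{The entropy.} Let $H(t)$ and $I(t)$ be the relative entropy and relative Fisher information with respect to $M(t)^{\otimes N}$. By \eqref{rates},
\[
D(t):={\textstyle\sum_i}\E\big[|b(t,X^i(t),\bar\mu(t))-b(t,X^i(t),\bar M(t))|^2\big]\le C .
\]
Girsanov's theorem gives $H\le C$ on $[0,1]$. The joint law solves a Fokker--Planck equation on $\T^N$ whose bounded drift is the conditional expectation of the true drift given the current positions. The usual entropy computation (see e.g. \cite{LL}) and Jensen's inequality give $H'\le-\frac12I+\frac12D$. For $t\ge1$ the density of $M(t)$ lies in $[1/C,C]$. By bounded perturbation and tensorization of the logarithmic Sobolev inequality, $I\ge cH$. Thus $H'\le-cH+C$ for $t\ge1$, and $H$ is bounded.
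\end{pf}

We will also use a deterministic version of this argument.

\begin{lemma}\label{robust}
Let $M$ be linearly stable, with or without \eqref{LM}. Let $u(t,x)$ be bounded and Borel, and let $M'$ be a continuous $\cP$-valued solution of
\begin{equation}\label{cfp}
\partial_tM'=\Delta M'-\dv\big(\{b(t,\bar M')+u\}M'\big).
\end{equation}
If $\varepsilon:=\|M'(0)-M(0)\|+\sup|u|$ is small enough, then $\sup_t\|M'(t)-M(t)\|\le C\varepsilon$. If in addition $\sup_t\|u(t)\|_{C^n}$ is small enough, then $M'$ is linearly stable for the drift $b+u$.
\end{lemma}

\begin{pf}
The difference $z=M'-M$ satisfies \eqref{Q} and \eqref{zS} with $\xi(t)=P_{0,t}z(0)-(\cI\dv(uM'))(t)$, and $\|\xi\|\le C\varepsilon$. Hence $x_T=\sup_{t\le T}\|z(t)\|$ satisfies $x_T\le C\varepsilon+Cx_T^2$, and we conclude by continuity as above. The linearized equation along $M'$ is \eqref{lin} with an additional source. At time $t$ its norm in $\cM^{n+1}$ is at most $C(\varepsilon+\sup_s\|u(s)\|_{C^n})$ times the supremum of the norm of the solution on $[0,t]$. This term can be absorbed.
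\end{pf}

\section{Gradient systems}

Let $W\in C^\infty(\T\times\T)$ be symmetric, write $Wm=\int W(\cdot,x')m(dx')$, and consider
\begin{equation}\label{grad}
b(t,m)=-\nabla(V(t)+Wm).
\end{equation}
We call $W$ \emph{attractive} if $\langle W\nu,\nu\rangle\le0$ for all $\nu$ of mass zero. The external potential $V$ may be regarded as an open-loop control. It belongs to the Banach space $\mathcal V$ of bounded Borel maps $[0,\infty)\to C^{n+1}(\T)$ which have a limit $V_\infty$ at infinity, with the supremum norm.

Put $\pi(U)=e^{-U}/\int e^{-U}$. An \emph{equilibrium} is a solution of $m=\pi(V_\infty+Wm)$, that is, a critical point of the free energy
\[
F(m)={\textstyle\int} m\log m+\langle V_\infty,m\rangle+\tfrac12\langle Wm,m\rangle .
\]
It is a \emph{nondegenerate local minimizer} if $F''(m)[y,y]=\int y^2/m+\langle Wy,y\rangle>0$ for all nonzero $y\in L^2$ of mass zero.

\begin{theorem}\label{generic}
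Assume either that $k$ is constant, or that $W$ is attractive and \eqref{LM} holds.
\begin{description}
\item[(i)] Let $V$ be independent of time and let $m$ be any nondegenerate local minimizer of $F$. Then $M$ is linearly stable for all $M(0)$ in a neighbourhood of $m$ in $\cP$.
\item[(ii)] For every $M(0)\in\cP$, the set of $V$ for which $M$ is linearly stable is open and dense in $\mathcal V$.
\end{description}
For these data all the conclusions of Theorem \ref{poc} hold.
\end{theorem}

The hypotheses of the theorem are in force in the rest of this section. Subtracting functions of one variable from $W$ and translating $V$, we may assume that $\int W(x,x')dx'=0$ for all $x$. If $W$ is attractive, then $|\nu|_W^2:=-\langle W\nu,\nu\rangle$ is now nonnegative for all distributions $\nu$. The Cauchy--Schwarz inequality, applied to $\nu$ and derivatives of $\delta_x$, gives
\begin{equation}\label{CS}
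\|W\nu\|_{C^{n+1}}\le C|\nu|_W .
\end{equation}

At an equilibrium $m$ define the compact operator $A$ on $\cM^n_\circ$ by
\[
Ay=D\pi(V_\infty+Wm)[Wy]=-m\,(Wy-\langle Wy,m\rangle).
\]
Its range lies in $C^{n+1}$, and $\int (Ay)y'/m=-\langle Wy,y'\rangle$ is symmetric in $y,y'$ of mass zero. So the spectrum of $A$ is real, and it is nonnegative if $W$ is attractive. If $Ay=ay$ with $a\ne0$, then
\begin{equation}\label{hess}
F''(m)[y,y]=(1-a){\textstyle\int} y^2/m .
\end{equation}

\begin{lemma}\label{stab}
Suppose that $M(t)$ converges to an equilibrium $m$ at which all eigenvalues of $A$ are less than $1$. Then $M$ is linearly stable.
\end{lemma}

\begin{pf}
The operators $L_t-\Delta$ and $G_t$ from $\cM^n$ to $\cM^{n+1}$ converge in norm. Call the limiting operators $L$ and $G$. We have $L\nu=\dv(m\nabla(\nu/m))$ and $Gy=\dv(m\nabla Wy)$. Hence $LA+G=0$ and $A=\int_0^\infty e^{rL}G\,dr$.

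Let $z$ solve \eqref{lin} with $\sup\|h\|_{n+1}\le1$, and put $z^*(t)=\sup_{s\le t}\|z(s)\|$. By \eqref{w}, $\|\bar z(s)-\bar z(t)\|\le C(t-s)z^*(t)/K(t)$. Duhamel's formula for $e^{rL}$ and Lemma \ref{FP}(ii) therefore give
\[
z=A\bar z+f,\qquad \|f(t)\|\le C+o(1)z^*(t),
\]
where $o(1)\to0$ as $t\to\infty$, independently of $h$. We claim that for $1\le T_0\le T$,
\begin{equation}\label{slow}
z^*(T)\le C_A\Big(z^*(T_0)+\sup_{T_0\le t\le T}\|f(t)\|\Big),
\end{equation}
with $C_A$ depending only on $A$.

If $W$ is attractive, the spectral radius of $A$ is less than $1$. Then $A$ is a strict contraction in an equivalent norm, and \eqref{slow} follows. If $k$ is constant, then $t\bar z'=(A-I)\bar z+f$, so that
\[
\bar z(t)=(t/T_0)^{A-I}\bar z(T_0)+{\textstyle\int_{T_0}^t}(t/s)^{A-I}f(s)\,ds/s .
\]
Since $\|r^{A-I}\|\le Cr^{-c}$ for $r\ge1$, we again obtain \eqref{slow}.

Now fix $T_0$ such that $C_A\,o(1)\le1/2$ on $[T_0,\infty)$, and bound $z^*(T_0)$ by Gronwall's inequality.
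\end{pf}

We say that $V$ \emph{approaches} the equilibrium $m$ if there are times $t_j\to\infty$ with
\begin{equation}\label{appr}
\sup_{t\ge t_j}\Big\|\int_0^{t_j}w_t(s)W(M(s)-m)ds\Big\|_{C^{n+1}}\to0 .
\end{equation}
For $t\ge1$ we define an energy as follows. If $k$ is constant we follow \cite{BR} and put
\[
\cE(t)=F(y(t)),\qquad y(t)=\tfrac1t\Big(1+{\textstyle\int_1^t}M(s)ds\Big).
\]
Otherwise $W$ is attractive, and we use a functional of the type known from Volterra equations with monotone kernels (Londen \cite{Lon}):
\[
\cE(t)=F(M(t))+\tfrac12D(t),\qquad D(t)={\textstyle\int_0^t}w_t(s)|M(t)-M(s)|_W^2ds .
\]
For $t\ge1$ the densities of $M(t)$ and $y(t)$ lie in $[1/C,C]$. In both cases, $M(t)\to m'$ in $L^1$ therefore implies $\cE(t)\to F(m')$.

\begin{lemma}\label{lyap}
If $V(t)=V_\infty$ for all $t\ge t_1$, where $t_1\ge2$, then $V$ approaches an equilibrium $m$ with $F(m)\le\cE(t_1)+C/t_1$. The constant is uniform over bounded sets of $V$.
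\end{lemma}

\begin{pf}
Let $t\ge t_1$ and $U(t)=V_\infty+W\bar M(t)$. Then $L_t\pi(U(t))=0$, and $\|\partial_t\pi(U(t))\|_\TV\le C/K(t)$ by \eqref{w}. Lemma \ref{FP}(i) gives
\begin{equation}\label{adia}
\|M(t)-\pi(U(t))\|_\TV\le Ce^{-\lambda(t-t_1)}+C\int_{t_1}^t\frac{e^{-\lambda(t-s)}}{K(s)}ds\to0 .
\end{equation}

Suppose that $k$ is constant, and put $p=\pi(V_\infty+Wy)$. We have $ty'=M-y$ and $\|y-\bar M\|_\TV\le2/t$. By Pinsker's inequality and \eqref{adia},
\[
t\cE'(t)=\langle\log(y/p),M-y\rangle\le-\|y-p\|_\TV^2+C(e^{-\lambda(t-t_1)}+1/t).
\]
Thus $\cE(t)\le\cE(t_1)+C/t_1$. Since $F$ is bounded below, $\|y-p\|_\TV\to0$ along a sequence $t_j\to\infty$. Along a subsequence $y(t_j)\to m$ in $\cP$. Then $p(t_j)\to\pi(V_\infty+Wm)$ in $L^1$, so $m$ is an equilibrium and $y(t_j)\to m$ in $L^1$. This gives \eqref{appr} and $\cE(t_j)\to F(m)$.

In the attractive case we differentiate $\cE$, using $\partial_tw_t(s)\le-w_t(s)k(t)/K(t)$:
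\[
\cE'(t)=-{\textstyle\int}|\nabla(\log M+U)|^2M+\tfrac12{\textstyle\int_0^t}\partial_tw_t(s)|M(t)-M(s)|_W^2ds\le-\frac{k(t)}{2K(t)}D(t).
\]
Since $\int^\infty k/K=\infty$, we have $D(t_j)\to0$ along some $t_j\to\infty$. Along a subsequence $U(t_j)\to U_*$ in $C^{n+1}$, and $M(t_j)\to m:=\pi(U_*)$ in $L^1$ by \eqref{adia}. Hence $\int w_{t_j}(s)|M(s)-m|_Wds\to0$. By \eqref{w} and \eqref{CS} this implies \eqref{appr}. In particular $U_*=V_\infty+Wm$, so $m$ is an equilibrium. Finally $F(m)=\lim_j\cE(t_j)\le\cE(t_1)$.
\end{pf}

\begin{pf}[Proof of Theorem \ref{generic}]
In (i), the constant solution $M\equiv m$ is linearly stable by \eqref{hess} and Lemma \ref{stab}, and we apply Lemma \ref{robust}. That lemma also gives openness in (ii). To prove density, let $\mathcal O\subset\mathcal V$ be open and nonempty.

\medskip\noindent\textbf{Choice of an equilibrium.} The map $U\mapsto U-W\pi(U)$ on the separable Banach space $C^{n+1}(\T)$ is smooth and Fredholm of index zero. By the Sard--Smale theorem \cite{Sm} its regular values are dense. Hence we can fix a regular value $V_\infty$ such that the set $\mathcal O'$ of those $V\in\mathcal O$ which are eventually equal to $V_\infty$ is nonempty. The preimage of $V_\infty$ is compact and discrete, so there are finitely many equilibria. At none of them is $1$ an eigenvalue of $A$: if $Ay=y\ne0$, then $Wy$ is a nonzero element of the kernel of the derivative of the map.

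By Lemma \ref{lyap}, every element of $\mathcal O'$ approaches some equilibrium. Among all equilibria obtained in this way, let $m$ have the least free energy. Let $V\in\mathcal O'$ approach $m$ along $t_j$, and put $U_*=V_\infty+Wm$.

\medskip\noindent\textbf{Holding the system.} Let $U'\in C^{n+1}$ and $m'=\pi(U')$. Keep $V$ and $M$ up to time $t_j$. Afterwards let $M$ evolve with the fixed drift $-\nabla U'$, and put $V'(t)=U'-W\bar M(t)$. The new path $M$ solves \eqref{mf}, \eqref{grad} for the potential $V'$, and $\|M(t)-m'\|_\TV\le Ce^{-\lambda(t-t_j)}$. Splitting $\bar M(t)$ at time $t_j$, we get
\[
\sup_{t\ge t_j}\|V'(t)-V_\infty\|_{C^{n+1}}\le C\|U'-U_*\|_{C^{n+1}}+\frac C{K(t_j)}+o(1),
\]
where $o(1)$ is the quantity in \eqref{appr}. Fix $j$ large. For all $U'$ close to $U_*$ we then have $V'\in\mathcal O$. Moreover, for each $t'>t_j$ the potential equal to $V'$ before $t'$ and to $V_\infty$ afterwards lies in $\mathcal O'$.

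\medskip\noindent\textbf{Conclusion.} Suppose that $Ay=ay$ at $m$ with $a>1$ and $y\neq0$. Take $U'=U_*-\log(1+\eta y/m)$ with $\eta>0$ small. Then $m'=m+\eta y$, and $F(m')<F(m)$ by \eqref{hess}. Under $V'$ we have $\cE(t')\to F(m')$ as $t'\to\infty$. Switching to $V_\infty$ at a large time $t'$ and applying Lemma \ref{lyap}, we find an element of $\mathcal O'$ which approaches an equilibrium of lower free energy than $m$. This contradicts the choice of $m$.

Hence all eigenvalues of $A$ at $m$ are less than $1$. Now take $U'=U_*$. Then $M(t)\to m$ and $V'(t)\to V_\infty$. By Lemma \ref{stab}, the solution for $V'\in\mathcal O$ is linearly stable.
\end{pf}

\section{The infinite horizon control problem}

We return to a general drift $b$. Let $f:\cP\times\cP\to\R$ be continuous, let $q:\R^d\to\R$ be convex, and let $\delta>0$ and $R\ge0$.

\begin{problem}[The $N$-particle problem]
Find the supremum $\Phi^N_\delta(R)$ of
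\[
J^N(\alpha)=\E\Big[\int_0^\infty\delta e^{-\delta t}\Big\{f(\mu(t),\bar\mu(t))-\frac1N\sum_iq(\alpha^i(t))\Big\}dt\Big]
\]
over all $\mathbb F$-progressive controls with $|\alpha^i|\le R$, where $\alpha^i(t)$ is added to the drift in \eqref{part}.
\end{problem}

\begin{problem}[The mean-field problem]
Find the supremum $\Phi_\delta(R)$ of
\[
J(M,u)=\int_0^\infty\delta e^{-\delta t}\big\{f(M(t),\bar M(t))-\langle q(u(t,\cdot)),M(t)\rangle\big\}dt
\]
over all Borel fields $u$ with $|u|\le R$ and all continuous $\cP$-valued solutions $M$ of \eqref{cfp} with the given initial law.
\end{problem}

\begin{theorem}\label{control}
Assume \eqref{LM} and let $M(0)$ have a density. For $0<\varepsilon\le R$ there is $N_0$ such that
\begin{equation}\label{sand}
\Phi_\delta(R-\varepsilon)-\varepsilon\le\Phi_\delta^N(R)\le\Phi_\delta(R+\varepsilon)+\varepsilon\qquad\text{for all $N\ge N_0$ and all $\delta>0$}.
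\end{equation}
Consequently, for all but countably many $R>0$,
\[
\lim_{N\to\infty}\limsup_{\delta\downarrow0}\Phi^N_\delta(R)=\limsup_{\delta\downarrow0}\Phi_\delta(R),
\]
and the same holds with $\liminf$ in place of $\limsup$.
\end{theorem}

\begin{pf}
The last statement follows from \eqref{sand} at the continuity points of the monotone function of $R$ on its right side. To prove \eqref{sand} we may assume that $f$ is Lipschitz, by uniform approximation on the compact set $\cP\times\cP$. No constant below depends on $\delta$ or on the controls.

\medskip\noindent\textbf{The lower bound.} Let $(M,u)$ be admissible with $|u|\le R-\varepsilon$, and put $v=b(t,\bar M)+u$. Let $X^i$ be the independent solutions of $dX^i=v(t,X^i)dt+\sqrt2\,dB^i$. Let $\mu$ be their empirical measure and $z=\mu-M$, so that $\E\|z(t)\|^2\le C/N$. We first show that, for each $\eta>0$,
\begin{equation}\label{iid}
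\PP\big({\textstyle\sup_t}\|\bar z(t)\|\ge\eta\big)\to0\quad\text{as }N\to\infty,\text{ uniformly in }(M,u).
\end{equation}
Let $\cF_{-1}$ be trivial and put $z_j(t)=\E[\mu(t)|\cF_{j+1}]-\E[\mu(t)|\cF_j]$, so that $z(t)=\sum_{j=-1}^{\lfloor t\rfloor}z_j(t)$. Given $\cF_j$, the variable $z_j(t)$ is an average of $N$ independent centred terms. By the Markov property and Lemma \ref{FP}(i), their norms are at most $Ce^{-\lambda(t-j)}$. The martingale inequality recalled before \eqref{subg} gives
\[
\E\big[\exp(cNe^{2\lambda(t-j)}\|z_j(t)\|^2)\,\big|\,\cF_j\big]\le2 .
\]
By Jensen's inequality, the $\cF_{j+1}$-measurable variables $\Theta_j=\int_{j\vee0}^\infty e^{\lambda(t-j)/2}\|z_j(t)\|dt$ satisfy \eqref{subg} for some $c_0>0$. Moreover $\int_i^{i+1}\|z\|\le\sum_{j\le i}e^{-\lambda(i-j)/2}\Theta_j$. Lemma \ref{key}, with $\lambda/2$ in place of $\lambda$, therefore controls the supremum in \eqref{iid} over $t\ge t_0$. For $t_0\le1$ we also have $\E[\sup_{t\le t_0}\|z(t)\|]\le C(N^{-1/2}+t_0^{1/2})$, since $v$ is bounded. Letting $N\to\infty$ and then $t_0\downarrow0$ proves \eqref{iid}.

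Let $C_b>0$ be a Lipschitz constant of $b$ in the measure, and define
\[
\tau=\inf\{t:C_b\|\bar z(t)\|\ge\varepsilon\},\qquad \alpha^i(t)=\{v(t,X^i(t))-b(t,X^i(t),\bar\mu(t))\}\mathbf 1_{t<\tau}.
\]
Then $|\alpha^i|\le R$, and the controlled system coincides with $(X^i)$ up to time $\tau$. Before $\tau$ we have $|\alpha^i-u(t,X^i)|\le C_b\|\bar z\|$. Hence
\[
J^N(\alpha)\ge J(M,u)-CN^{-1/2}-C\,\PP(\tau<\infty),
\]
and \eqref{iid} gives the lower bound.

\medskip\noindent\textbf{The upper bound.} From each realization of the controlled particles we build a Fokker--Planck flow which follows them. Pathwise flows of this kind are used on a finite horizon by Munoz \cite{Mun}.

Let $|\alpha^i|\le R$, and let $\rho$ be a smooth probability density supported in the ball of radius $\eta<1$. Put $m=\mu*\rho$. Where $m>0$ define
\[
a(t,x)=\frac{\sum_i\alpha^i\rho(x-X^i)}{\sum_i\rho(x-X^i)},\qquad
v(t,x)=a(t,x)+\frac{\sum_ib(t,X^i,\bar\mu)\rho(x-X^i)}{\sum_i\rho(x-X^i)} .
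\]
Elsewhere put $a=0$ and $v=b(t,\bar\mu)$. Then $|a|\le R$ and $|v|\le R+\sup|b|$. By the support property and Jensen's inequality,
\begin{equation}\label{av}
|v-b(t,\bar\mu)-a|\le C\eta,\qquad \langle q(a),m\rangle\le\tfrac1N{\textstyle\sum_i}q(\alpha^i).
\end{equation}
For each realization, let $L_t$ and $P_{s,t}$ correspond to this $v$, and put $M(t)=P_{0,t}M(0)$. By \eqref{ito}, $dm=L_tm\,dt+d(Z*\rho)$. We apply \eqref{conv} and Lemma \ref{FP}(i) to $m(t)-P_{0,t}(M(0)*\rho)$, which is a difference of probability densities. Using also $\|\mu-m\|\le C\eta$, we obtain
\[
\|m(t)-M(t)\|_\TV+\|\mu(t)-M(t)\|\le\varphi(t):=\omega(\eta)+C_\eta(\Xi_{\lfloor t\rfloor}\wedge1).
\]
Here $\Xi$ is built from \eqref{theta}, and $\omega(\eta):=C(\eta+\|M(0)*\rho-M(0)\|_\TV)$ tends to $0$ with $\eta$.

By Lemma \ref{key}, $\sup_t\bar\varphi(t)\le2\omega(\eta)$ on an event $\Omega_0$ whose probability tends to $1$ as $N\to\infty$, uniformly in $\alpha$. On $\Omega_0$ the field $u=v-b(t,\bar M)$ satisfies $|u-a|\le C\omega(\eta)$ at all times. For small $\eta$, the pair $(M,u)$ is thus admissible with bound $R+\varepsilon$. By \eqref{av}, on $\Omega_0$ the running reward of the particles exceeds that of $(M,u)$ by at most $C\varphi(t)$. Integrating and taking expectations, we get
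\[
J^N(\alpha)\le\Phi_\delta(R+\varepsilon)+C\omega(\eta)+C_\eta N^{-1/2}+C\,\PP(\Omega_0^c).
\]
We choose first $\eta$ small and then $N_0$ large.
\end{pf}

\section{Example: A Curie--Weiss system with short memory}

We now assume that \eqref{LM} fails, and denote the limit in \eqref{LM} by $2\theta\in(0,1]$. We take $d=1$; in higher dimensions one adds independent, uniformly distributed Brownian coordinates, and nothing below changes. Consider the attractive gradient system
\begin{equation}\label{cw}
b(x,m)=-\kappa\big(\langle\cos,m\rangle+1-\theta\big)\sin x .
\end{equation}

Let $m_*=\pi(\beta\cos)$ and $y_*=\langle\cos,m_*\rangle$. By Laplace's method, $y_*\to-1$ and $\mathrm{Var}_{m_*}(\cos)=O(\beta^{-2})$ as $\beta\to\infty$. Put $\kappa=\beta/(\theta-1-y_*)$ and fix $\beta$ so large that
\[
y_*\le-\tfrac12,\qquad\kappa>0,\qquad\kappa\,\mathrm{Var}_{m_*}(\cos)<1 .
\]
Then $b(x,m_*)=\beta\sin x$, so $M\equiv m_*$ solves \eqref{mf}.

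This solution is linearly stable. Indeed, let $\mathcal A$ be the generator of the diffusion with drift $\beta\sin x$, which is self-adjoint in $L^2(m_*)$. If $z$ solves \eqref{lin}, then $\psi=\langle\cos,z\rangle$ satisfies
\[
\psi=\kappa\,\Gamma*\bar\psi+\langle\cos,\cI h\rangle,\qquad\Gamma(r)=\langle-\mathcal Ae^{r\mathcal A}\cos,\cos\rangle_{L^2(m_*)}\ge0 .
\]
Since $\kappa\int_0^\infty\Gamma=\kappa\,\mathrm{Var}_{m_*}(\cos)<1$, we get $\sup|\psi|\le C\sup\|h\|_{n+1}$. As $G\bar z$ depends only on $\bar\psi$, the same bound holds for $z$.

\begin{lemma}\label{escape}
Let $M(0)=m_*$. For every $N$ there is a sequence $T\to\infty$ along which
\[
\liminf_T\ \inf_{T^{3/4}\le t\le T}\E[\cos X^1(t)]\ge0 .
\]
\end{lemma}

\begin{pf}
Let $\gamma>0$, to be chosen in terms of $N$. There are arbitrarily large $T$ such that $\ell=\gamma\log T$ satisfies $K(\ell)\ge\theta K(T)$. We compare the system with a symmetric one which remembers only the last $\ell$ units of time.

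\medskip\noindent\textbf{Comparison.} The processes $Y^i=\cos X^i$ satisfy
\begin{equation}\label{Y}
dY^i=\{\chi(t)(1-(Y^i)^2)-Y^i\}dt+\sqrt{2(1-(Y^i)^2)}\,d\tilde B^i,
\end{equation}
where the $\tilde B^i$ are independent Brownian motions, $\chi=\kappa(\bar y+1-\theta)$ and $y=N^{-1}\sum_iY^i$. Define
\[
\chi_\ell[Y](t)=\frac{\kappa\theta}{K(\ell)}\int_0^\ell k(r)y(t-r)dr .
\]
Since $1+y\ge0$ and $K(\ell)\ge\theta K(t)$, we have $\chi(t)\ge\chi_\ell[Y](t)$ for $\ell\le t\le T$.

Let $\tilde Y$ equal $Y$ on $[0,\ell]$ and solve \eqref{Y} afterwards, with $\chi_\ell[\tilde Y]$ in place of $\chi$. The diffusion coefficient is $\frac12$-H\"older continuous, and the drift is Lipschitz and nondecreasing in $\chi$. The argument of Yamada and Watanabe \cite{YW} therefore shows that $D(t)=\sup_{s\le t}\max_i\E[(\tilde Y^i(s)-Y^i(s))^+]$ satisfies $D(t)\le C\int_\ell^tD(s)ds$ on $[\ell,T]$. Hence $Y^i\ge\tilde Y^i$ on $[0,T]$. The same estimate gives pathwise uniqueness for $\tilde Y$. A weak solution is given by the cosines of the particle system with drift $-\chi_\ell\sin x$. So $\tilde Y$ exists as a strong solution.

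\medskip\noindent\textbf{Mixing.} The segments of $\tilde Y$ of length $\ell$ ending at the times $\ell+j(\ell+1)$ form a Markov chain. To realize one step, choose $x\in\T^N$ whose cosines are the endpoint of the current segment, and run the particle system just mentioned for time $\ell+1$. Let $\mathbf P$ be its law, and let $\mathbf W$ be the law of $x+\sqrt2B$ on $[0,\ell+1]$. Each drift coordinate is bounded by $\kappa$, so Girsanov's theorem gives $\int(d\mathbf W/d\mathbf P)d\mathbf W\le e^{\kappa^2N(\ell+1)/2}$.

Let $d\mathbf Q=p_1(x,X(1))^{-1}d\mathbf W$, where $p_1\ge c^N$ is the heat kernel of $\T^N$ at time $1$. Then
\[
{\textstyle\int}(d\mathbf Q/d\mathbf P)\,d\mathbf Q\le\Lambda:=e^{C_2N(\ell+1)},
\]
with $C_2$ depending only on $\kappa$. Under $\mathbf Q$ the path on $[1,\ell+1]$ is a stationary Brownian motion. The law $\mathbf Q_0$ of the new segment under $\mathbf Q$ is thus independent of the old segment. By Jensen's inequality, each transition law of the chain has a density $p$ with respect to $\mathbf Q_0$ such that $\int p^{-1}d\mathbf Q_0\le\Lambda$. Any two such densities satisfy
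\[
{\textstyle\int} (p\wedge p')\,d\mathbf Q_0\ge\Big({\textstyle\int}(1/p+1/p')\,d\mathbf Q_0\Big)^{-1}\ge\frac1{2\Lambda}.
\]
Thus each step contracts total variation distances by the factor $1-1/(2\Lambda)$.

The process $-\tilde Y$ solves the same equation as $\tilde Y$, driven by $-\tilde B$. Comparing their laws, we obtain
\[
|\E[\tilde Y^1(t)]|\le\big(1-1/(2\Lambda)\big)^j\quad\text{for }t\ge\ell+j(\ell+1).
\]
Choose $\gamma=1/(2C_2N)$, so that $\Lambda=e^{C_2N}T^{1/2}$. For $t\ge T^{3/4}$ we can take $j\ge T^{3/4}/(\ell+1)-2$, and then $j/\Lambda\to\infty$ as $T\to\infty$. Together with $Y^1\ge\tilde Y^1$, this proves the lemma.
\end{pf}

Combining the example with Sections 3 and 5, we arrive at the main result.

\begin{theorem}
Fix the dimension $d$ and a nonnegative, nonincreasing kernel $k\in C^1([0,\infty))$ with $k(0)>0$. The following are equivalent:
\begin{description}
\item[(i)] Condition \eqref{LM} holds.
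\item[(ii)] For every $b$ satisfying Assumption A and every linearly stable solution $M$,
\[
\sup_{t\ge0}\|\mathcal L(X^1(t))-M(t)\|\to0\quad\text{as }N\to\infty .
\]
\item[(iii)] For every $b$ satisfying Assumption A, every initial density, all continuous $f$, convex $q$ and $0<\varepsilon\le R$, there is $N_0$ such that \eqref{sand} holds.
\end{description}
\end{theorem}

\begin{pf}
By Theorems \ref{poc} and \ref{control}, (i) implies (ii) and (iii). Suppose that (i) fails, and consider \eqref{cw} with $M\equiv m_*$. By Lemma \ref{escape}, $\sup_t\{\E[\cos X^1(t)]-y_*\}\ge1/2$ for every $N$. So (ii) fails.

Next take $f(m,\bar m)=\langle\cos,m\rangle$ and $q=0$. By Lemma \ref{robust} there is $R\in(0,1/8]$ such that $\Phi_\delta(2R)\le-1/4$ for all $\delta$. On the other hand, let $\delta=T^{-7/8}$ with $T$ as in Lemma \ref{escape}. The mass of $[T^{3/4},T]$ under $\delta e^{-\delta t}dt$ tends to $1$. The control $\alpha=0$ therefore shows that $\sup_\delta\Phi^N_\delta(R)\ge0$ for every $N$. Hence \eqref{sand} fails with $\varepsilon=R$.
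\end{pf}

\end{document}
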